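# Limits to the sparsity of stochastic wavelet expansions in arbitrary bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramovich, Sapatinas & Silverman (2000) studied Poisson sums of dilated and translated wavelets, with intensity $a^{-\zeta}$ and normal coefficients of variance $a^{-\delta}$ at scale $a$. For a sufficiently regular wavelet and $1\le p<2$, their theorem places the orthonormal wavelet coefficients of the sum in $\ell^p$ exactly when $p>p_*=2(1-\zeta)/\delta$. We ask how far this extends to smaller $p$, for square-integrable sums, when any orthonormal basis or frame may be used. For the Haar wavelet it extends to all $p>p_*$. For every other compactly supported orthonormal multiresolution wavelet there is $p_0>0$, independent of $\delta$ and $\zeta$, such that in each frame the coefficients are almost surely outside $\ell^p$ for $p<p_0$. For the Daubechies wavelet with $L\ge2$ vanishing moments, the best exponent for summability in the mean lies between $\max(p_*,c/L)$ and $\max(p_*,5/L)$. For each $\sigma>0$ we construct a generator of smoothness $\sigma$, not required to be an orthonormal wavelet, whose best exponent is exactly $\max\{p_*,2/(2\sigma+1)\}$. For a Hölder continuous multiresolution wavelet and $p_*<p_0$, we deduce that the posterior mean in white noise has smaller Bayes risk, by a power of the noise level, than every coordinatewise estimator in every orthonormal basis.

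*Key words and phrases:* Best basis – Frames – $\Lambda(q)$ sets – Overcomplete wavelet dictionaries – Poisson processes – Riesz products

## 1. Introduction

### 1.1. Background

Abramovich, Sapatinas & Silverman (2000) proposed a random function built from wavelets whose scales and positions form a Poisson process, and related its parameters to its Besov regularity. They suggested that a prior without dyadic constraints might give better estimators than orthonormal wavelet methods. Bayesian procedures of this kind were developed by Chu, Clyde & Liang (2009) and Wolpert, Clyde & Tu (2011). Bochkina (2013) extended the regularity theorem to more general coefficient distributions. Related work treats random orthonormal wavelet series (Horst, Jahn & Voigtlaender, 2024), the pointwise regularity of sums of random pulses (Saes & Seuret, 2020), and the compressibility of compound Poisson processes in the Haar basis (Aziznejad & Fageot, 2020).

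For $1\le p<2$, a function belongs to $B^{1/p-1/2}_{p,p}$ exactly when its wavelet coefficients belong to $\ell^p$. On these spaces the regularity theorem is therefore a statement about sparsity: the coefficients are in $\ell^p$ if and only if $p>p_*=2(1-\zeta)/\delta$. This is also the threshold for the coefficients used to construct the function. In the range of the theorem, passing from the dictionary to an orthonormal basis does not change the exponent.

### 1.2. Changing the basis

The hypotheses of the theorem allow $p_*$ to be arbitrarily small. Since smaller exponents mean faster approximation and estimation, it is natural to try to remove the restriction $p\ge1$, if necessary by using a different basis. We show that, for a compactly supported multiresolution wavelet other than Haar, no basis allows the restriction to be removed altogether. A single randomly translated wavelet already provides the obstruction.

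Lower bounds valid for all orthonormal bases are usually obtained by finding a high-dimensional cube in the class of functions (Kashin, 1985; Donoho, 1993). Applied to the independent coefficients of the model, that idea gives the threshold $p_*$; see Section 2.2. To go further we must treat a one-parameter family of translates. Lower bounds for such thin families, for example indicators of intervals or shifts of one function, go back to Kashin (2001, 2002), and the random construction in our Theorem 3 belongs to that line of work. We know of no earlier polynomial lower bound, valid in every basis, for the translates of a Daubechies wavelet.

Our method is to apply a short filter to the wavelet so that its spectrum becomes a product of Riesz type. The translates of the filtered wavelet then lie close to a subspace of relatively small dimension, while no unit vector is well correlated with many of them. A frame has too few elements near that subspace to represent them sparsely.

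### 1.3. The model and its coefficients

Let $\mathbb T=\mathbb R/\mathbb Z$. For a compactly supported function $v$ on $\mathbb R$, let $v_{a,b}$ be the periodization of $a^{1/2}v(a(t-b))$. The map $v\mapsto v_{a,b}$ is an isometry on the functions supported in any given interval of length at most $a$.

Let $\psi$ be real, of unit $L^2$ norm, and supported in an interval of length $\ell$. Fix $a_0\ge\max(2,2\ell)$. Let $S$ be a Poisson process of points $\lambda=(a,b)$ in $[a_0,\infty)\times\mathbb T$ with intensity $a^{-\zeta}$, and put
$$f=\sum_{\lambda\in S}\omega_\lambda\psi_\lambda,\qquad \omega_\lambda\mid S\sim N(0,a^{-\delta})\ \text{ independently}.\tag{1}$$
Constant factors in the intensity and variance would affect only our constants. We assume throughout that
$$0\le\zeta\le1,\qquad \delta+\zeta>1.\tag{2}$$
Thus $S$ is infinite, $E\|f\|_2^2<\infty$, and $p_*=2(1-\zeta)/\delta$ lies in $[0,2)$.

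By a *frame* we mean a non-random sequence of real functions $e_i\in L^2(\mathbb T)$ such that, for some $A>0$,
$$A\|v\|_2^2\le\sum_i|\langle v,e_i\rangle|^2\le\|v\|_2^2\qquad(v\in L^2(\mathbb T)).\tag{3}$$
The upper constant is a normalization, and implies $\|e_i\|_2\le1$. Orthonormal bases and, after rescaling, Riesz bases are included. For $0<p\le2$ and $\varepsilon>0$ define
$$V_p(v)=\sum_i|\langle v,e_i\rangle|^p,\qquad D_\varepsilon(v)=\sum_i\min\{\varepsilon^{-2}|\langle v,e_i\rangle|^2,1\}.$$
In an orthonormal basis, $\varepsilon^2D_\varepsilon$ is the ideal risk of Donoho & Johnstone (1994). The functional $D_\varepsilon^{1/2}$ is subadditive, $D_\varepsilon$ is nonincreasing in $\varepsilon$, and
$$D_\varepsilon(tv)=D_{\varepsilon/|t|}(v),\qquad D_\varepsilon(v)\le\varepsilon^{-p}V_p(v).\tag{4}$$
The best exponent available for the model is
$$p_{\rm opt}=\inf\{p\in(0,2]:EV_p(f)<\infty\text{ for some frame}\}.$$

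We write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\hat v(\xi)=\int v(t)\mathbf e(-\xi t)\,dt$. A *multiresolution wavelet* is the usual compactly supported orthonormal wavelet associated with a finite filter (Daubechies, 1992, Chapter 6). Its scaling function $\phi$ has compact support and orthonormal integer translates, $\hat\phi(0)=1$, and
$$\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi),\qquad\hat\psi(2\xi)=m_1(\xi)\hat\phi(\xi).\tag{5}$$
Here $m_0,m_1$ are trigonometric polynomials. With $u=|m_0|^2$, we have $|m_1|^2=u(\cdot+\frac12)$. The Haar case is $u(x)=\cos^2\pi x$.

## 2. Sparsity properties of the random functions

We use two forms of lower bound at an exponent $p_1$. The first holds almost surely:
$$V_p(f)=\infty\ \text{ a.s., for each frame and each }p<p_1.\tag{6}$$
The second holds in the mean, with $c,\varepsilon_0>0$ independent of the frame:
$$ED_\varepsilon(f)\ge cA\varepsilon^{-p_1}\ \text{ for each frame and all }\varepsilon\le\varepsilon_0.\tag{7}$$
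Either implies $p_{\rm opt}\ge p_1$. We first record what standard arguments give.

**Proposition 1.** *Consider the model (1), (2).*

*(a) Both (6) and (7) hold with $p_1=p_*$.*

*(b) If $\psi\in H^\sigma(\mathbb R)$, $\sigma>0$, and $\max\{p_*,2/(2\sigma+1)\}<p\le2$, then $EV_p(f)<\infty$ in a sufficiently regular orthonormal wavelet basis.*

*(c) If $\psi$ is the Haar wavelet, then $p_{\rm opt}=p_*$.*

The main results are the following.

**Theorem 1.** *Let $\psi$ be a multiresolution wavelet other than the Haar wavelet. There is $p_0>0$, depending only on $u$, such that (6) and (7) hold with $p_1=p_0$ for all $\delta,\zeta$ satisfying (2).*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. If $\psi$ is a Daubechies wavelet with $L\ge2$ vanishing moments and (2) holds, then (7) holds with $p_1=c_0/L$, and*
$$\max(p_*,c_0/L)\le p_{\rm opt}\le\max(p_*,5/L).$$

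Any choice of phase for the Daubechies filter is allowed. For general generators, Proposition 1(b) gives the exact limit of what smoothness can guarantee.

**Theorem 3.** *For each $\sigma>0$ there is a compactly supported $\psi\in H^\sigma\cap B^\sigma_{\infty,\infty}$, with any prescribed finite number of vanishing moments, such that (6) holds with $p_1=2/(2\sigma+1)$ for all $\delta,\zeta$ satisfying (2). For this generator,*
$$p_{\rm opt}=\max\{p_*,\,2/(2\sigma+1)\}.$$

Suppose finally that we observe $dY=f\,dt+\varepsilon\,dW$, where $W$ is a Brownian motion independent of the model. An estimator is *coordinatewise* if it has the form $\sum_i\eta_i(\int e_i\,dY)e_i$ for an orthonormal basis $(e_i)$. The basis and the functions $\eta_i$ are non-random, but may depend on $\psi,\delta,\zeta$ and $\varepsilon$.

**Corollary 1.** *Let $\psi$ be a Hölder continuous multiresolution wavelet and assume (2). For small $\varepsilon$,*
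$$\inf_{\tilde f\ \rm coordinatewise}E\|\tilde f-f\|_2^2\ge c\,\varepsilon^{2-\max(p_*,p_0)},\qquad E\|E(f\mid Y)-f\|_2^2\le C\varepsilon^{2-p_*}\log^2(1/\varepsilon).$$

In the proofs, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, but not on the frame.

### 2.1. Sufficiency

We prove Proposition 1(b) and (c). Take a periodized basis of compactly supported wavelets of regularity greater than $\sigma$.

At a level with $2^j<a$, the function $\psi_\lambda$ has boundedly many nonzero coefficients, each at most $C2^{j/2}\|\psi_\lambda\|_1\le C(2^j/a)^{1/2}$. At a level with $2^j\ge a$ it has at most $C2^j/a$ nonzero coefficients, whose squares sum to at most $C(a/2^j)^{2\sigma}$. By Hölder's inequality their $p$th powers sum to at most $C(2^j/a)^{1-p(\sigma+1/2)}$. Hence $\sup_\lambda V_p(\psi_\lambda)<\infty$ when $p>2/(2\sigma+1)$.

For the Haar wavelet, in the Haar basis, a level with $2^j\ge a$ has at most three nonzero coefficients, each at most $C(a/2^j)^{1/2}$. The supremum is then finite for all $p>0$.

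Given $S$, the coefficient $\theta_i=\langle f,e_i\rangle$ is centred normal with variance
$$\sigma_i^2=\sum_{\lambda\in S}a^{-\delta}\langle\psi_\lambda,e_i\rangle^2.$$
Subadditivity of $x^{p/2}$ and Campbell's formula give
$$EV_p(f)\le C\sup_\lambda V_p(\psi_\lambda)\int_{a_0}^\infty a^{-\delta p/2-\zeta}\,da,$$
and the integral is finite for $p>p_*$. This proves (b), and (c) follows once (a) is proved.

### 2.2. Necessity: Counting the components

Let $X=\varepsilon^{-2/\delta}$ be large. We can choose at least $cX$ arcs $I_k$ of length $1/X$ so that components from different rectangles $[X/2,X]\times I_k$ have disjoint supports. Form $S'$ by taking one point of $S$ from each occupied rectangle. Then $|S'|$ is binomial with mean at least $cX^{1-\zeta}=c\varepsilon^{-p_*}$.

The sum $\sum_{\lambda\in S'}\langle\psi_\lambda,e_i\rangle^2$ is at most $1$, by Bessel's inequality, and is also at most $\sigma_i^2/\varepsilon^2$. Therefore
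$$E\{D_\varepsilon(f)\mid S\}\ge c\sum_i\min(\sigma_i^2/\varepsilon^2,1)\ge cA|S'|,$$
which gives (7).

If $p<p_*$, then $\varepsilon^p|S'|\to\infty$ in probability, so (4) shows that $E\{V_p(f)\mid S\}=\infty$ almost surely. For a centred normal variable $\theta$ and an event $B$ of positive probability, $E(|\theta|^p1_B)\ge c'E|\theta|^p$, where $c'>0$ depends only on $p$ and $P(B)$. Apply this conditionally on $S$, with $B=\{V_p(f)\le M\}$, and sum over $i$. It follows that $P(B\mid S)=0$ for every $M$. This proves (6) and completes Proposition 1. ∎

### 2.3. Necessity: Reduction to a single component

**Lemma 1.** *Fix complex numbers $r_0,\dots,r_m$, let $t_J\to0$, and put $y_J=\sum_{l=0}^mr_l\psi(\cdot-lt_J)$.*

*(a) For all $J$ and $\varepsilon$,*
$$ED_\varepsilon(f)\ge c\int_{a_0}^{2a_0}\!\!\int_{\mathbb T}D_\varepsilon((y_J)_{a,b})\,db\,da.$$

*(b) Suppose that there are numbers $\varepsilon_J>0$ such that, for each $a\ge a_0$, $\varepsilon_J^pD_{\varepsilon_J}((y_J)_{a,b})\to\infty$ in measure as a function of $b$. Then $V_p(f)=\infty$ almost surely.*

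*Proof.* By subadditivity,
$$D_\varepsilon((y_J)_{a,b})\le C\sum_{l=0}^mD_\varepsilon(\psi_{a,b+lt_J/a}).\tag{8}$$
Let $\lambda$ be the point of $S$ with the smallest $a$. Its distribution has a density, which is bounded below on $[a_0,2a_0]\times\mathbb T$.

Reversing the sign of $\omega_\lambda$ gives a function $f'$ with the same distribution as $f$, and $f-f'=2\omega_\lambda\psi_\lambda$. Thus $ED_\varepsilon(2\omega_\lambda\psi_\lambda)\le4ED_\varepsilon(f)$. For $a\le2a_0$, the conditional probability that $|\omega_\lambda|\ge1$ is bounded below. Together with (8), this proves (a).

For (b), suppose that $B=\{b:V_p(\psi_{a,b})\le M\}$ has positive measure for some $a$ and $M$. By continuity of translation in $L^1$, the set of $b$ with $b+lt_J/a\in B$ for all $l$ has measure tending to $|B|$. On that set, (4) and (8) bound $\varepsilon_J^pD_{\varepsilon_J}((y_J)_{a,b})$ by $CM$, contrary to the hypothesis.

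By Fubini's theorem, therefore, $V_p(\psi_\lambda)=\infty$ almost surely. Condition on $S$ and all coefficients except $\omega_\lambda$. Since $\{V_p<\infty\}$ is a vector space, at most one value of $\omega_\lambda$ puts $f$ in it. ∎

### 2.4. Necessity: Case of a multiresolution wavelet

We prove Theorem 1. Lemma 3 in the Appendix provides a nonzero trigonometric polynomial $h\ge0$, a number $\beta>0$ and a function $g$ with
$$u(x)h(x)=\beta g(x)h(2x).\tag{9}$$
Scale $h$ so that $H(x)=h(x)u(x+\frac12)$ has integral one. By the Fejér–Riesz theorem, $h(x)=|\sum_{l=0}^mr_l\mathbf e(-lx)|^2$ for some $r_l$. With $N=2^J$, define $y_J$ as in Lemma 1, taking $t_J=1/(2N)$.

Iteration of (5) gives
$$\hat\psi(2Nx)=m_1(Nx)\prod_{j=0}^{J-1}m_0(2^jx)\,\hat\phi(x).\tag{10}$$
In terms of the orthonormal functions $\phi_n(t)=(2N)^{1/2}\phi(2Nt-n)$, it follows from (9) and (10) that
$$y_J=s_J\sum_nc_n\phi_n,\qquad s_J^2=2N\beta^J,$$
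where the sequence $\mathbf c=(c_n)$ is supported in an interval of length at most $CN$ and
$$\Big|\sum_nc_n\mathbf e(-nx)\Big|^2=\rho_J(x):=H(Nx)\prod_{j=0}^{J-1}g(2^jx).$$
In particular $\rho_J$ has degree at most $CN$. By Lemma 4, $\|\mathbf c\|_2=1$, and there are $\kappa>0$ and $q\ge1$, depending only on $u$, such that
$$\int_{\mathbb T}\rho_J^{1/2}\le CN^{-\kappa},\qquad\sum_k|\hat\rho_J(k)|^q\le CN^{\kappa/2}.\tag{11}$$

Let $\mathbf c^{(k)}$ be $\mathbf c$ shifted by $k$. The inner products of these shifts are the Fourier coefficients of $\rho_J$. Young's inequality therefore gives
$$\Big\|\sum_kw_k\mathbf c^{(k)}\Big\|_2^2\le\|\hat\rho_J\|_q\,\|w\|_{2q/(2q-1)}^2.$$
By duality and (11),
$$\sum_k|\langle\mathbf c^{(k)},v\rangle|^{2q}\le CN^{\kappa/2}\|v\|_2^{2q}\qquad(v\in\ell^2(\mathbb Z)).\tag{12}$$

Next let $\Omega=\{\rho_J>1\}$, and let $Q$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the sequences whose Fourier series are supported in $\Omega$. The first bound in (11) gives
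$$|\Omega|\le CN^{-\kappa},\qquad\|(1-Q)\mathbf c^{(k)}\|_2^2\le CN^{-\kappa}.\tag{13}$$

Fix $a\ge a_0$ and $b$. Let $I$ be the union of the supports of $\mathbf c^{(k)}$ for $0\le k<N$, so that $|I|\le CN$. The functions $\phi_n$, $n\in I$, are supported in a common interval of length $\ell+\frac12+O(1/N)$, which is less than $a_0$ for large $J$. Hence the functions $(\phi_n)_{a,b}$, $n\in I$, are orthonormal. Define
$$Uv=\sum_{n\in I}v_n(\phi_n)_{a,b},\qquad v^i=U^*e_i,\qquad z_b=s_J^{-1}(y_J)_{a,b}.$$
Then $\|v^i\|_2\le1$, $\|z_b\|_2=1$, and $U\mathbf c^{(k)}=z_{b+k/(2Na)}$ for $0\le k<N$. The upper frame bound gives, in terms of the Hilbert–Schmidt norm,
$$\sum_i\|Qv^i\|_2^2\le\|UQ\|_{\rm HS}^2=|I|\,|\Omega|\le CN^{1-\kappa}.\tag{14}$$

Write
$$\langle z_{b+k/(2Na)},e_i\rangle=\langle\mathbf c^{(k)},Qv^i\rangle+\langle(1-Q)\mathbf c^{(k)},v^i\rangle.$$
Apply (12) and (14) to the first term, and (13) to the second. We obtain
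$$\sum_{k=0}^{N-1}\sup_i|\langle z_{b+k/(2Na)},e_i\rangle|^{2q}\le CN^{\kappa/2}\sum_i\|Qv^i\|_2^{2q}+CN^{1-\kappa q}\le CN^{1-\kappa/2}.$$
Integration over $b$ yields the central estimate
$$\int_{\mathbb T}\sup_i|\langle z_b,e_i\rangle|^{2q}\,db\le CN^{-\kappa/2},\tag{15}$$
uniformly in $a$ and in the frame.

Put $\gamma=\kappa/(8q)$. Outside a set of $b$ of measure at most $CN^{-\kappa/4}$, all coefficients of $z_b$ are at most $N^{-\gamma}$ in modulus, so (3) gives $D_{N^{-\gamma}}(z_b)\ge AN^{2\gamma}$. Choose $M>0$, depending only on $\beta$, with $s_J\ge N^{-M}$, and set $\varepsilon_J=N^{-\gamma-M}$. For the same values of $b$,
$$D_{\varepsilon_J}((y_J)_{a,b})\ge A\varepsilon_J^{-p_0},\qquad p_0=\frac{2\gamma}{\gamma+M}.$$
Lemma 1(b) gives (6). Lemma 1(a) gives (7) along the geometric sequence $\varepsilon_J$, and monotonicity extends it to all small $\varepsilon$. ∎

### 2.5. Necessity: Case of the Daubechies wavelets

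The preceding argument does not control the dependence of $p_0$ on $L$. For Theorem 2 we use a different estimate.

**Lemma 2.** *Let $y\in L^2(\mathbb T)$, $K\ge1$, and let $\Lambda,\Lambda'$ be finite sets of integers. Suppose that*
$$|\hat y(n)|\ge\varepsilon\quad(n\in\Lambda),\qquad\sum_{n\notin\Lambda'}|\hat y(n)|^2\le\varepsilon^2,$$
*and that $\|F\|_4\le K\|F\|_2$ whenever $F$ has spectrum in $\Lambda'$. Then*
$$\int_{\mathbb T}D_\varepsilon(y(\cdot-b))\,db\ge\frac{A|\Lambda|}{16K^4}.$$

*Proof.* By scaling, take $\varepsilon=1$. Fix $i$ and put
$$F(b)=\langle y(\cdot+b),e_i\rangle=\sum_n\hat y(n)\overline{\hat e_i(n)}\,\mathbf e(nb),\qquad M=\|F\|_2^2.$$
The part of this series outside $\Lambda'$ is bounded by $1$, by the Cauchy–Schwarz inequality. Hence $\|F\|_4^4\le8(K^4M^2+M)$.

For $x\ge0$ and $t\ge1$ we have $t\min(x,1)\ge\min(x,t)\ge x-x^2/(4t)$. Taking $t=4(K^4M+1)$ gives
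$$\int\min(|F|^2,1)\ge\frac{M}{8(K^4M+1)}.$$
The right side increases with $M$. Also $M\ge M_i:=\sum_{n\in\Lambda}|\hat e_i(n)|^2$, and $M_i\le1$. So the integral is at least $M_i/(16K^4)$. Finally, $\sum_iM_i\ge A|\Lambda|$ by (3). ∎

In the rest of this subsection, numbered constants are absolute, while $c$ and $C$ may depend on $L$ and $a_0$.

**The filter.** The Daubechies filter satisfies
$$u(x)=\cos^{2L}(\pi x)P_L(\sin^2\pi x),\qquad P_L(y)=\sum_{k=0}^{L-1}\binom{L-1+k}{k}y^k.$$
With $y=\sin^2\pi x$, put $w(x)=1/(1-y)$ if $y\le\frac12$, and $w(x)=4y$ otherwise. Then
$$w(x)^L/(8L)\le P_L(y)\le w(x)^L.\tag{16}$$
Indeed, $(1-y)^LP_L(y)$ is the probability that a binomial $(2L-1,y)$ variable is less than $L$. It lies in $[\frac12,1]$ for $y\le\frac12$ and equals $\frac12$ at $y=\frac12$. For $y\ge\frac12$, we have $P_L(y)\le(2y)^{L-1}P_L(\frac12)=(4y)^{L-1}$, while the leading term of $P_L$ is at least $(4y)^{L-1}/(2L-1)$.

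Products of $w$ along orbits of $x\mapsto2x$ are governed by the cycle $\{\frac13,\frac23\}$, on which $w=3$ (Cohen & Conze, 1992; Daubechies, 1992, Chapter 7). We need a quantitative form of this fact. Let $x_1,x_2,\dots$ be the binary digits of the fractional part of $x$. Call $j\ge0$ a *defect* if $x_{j+1}=x_{j+2}$, and let $d_J(x)$ be the number of defects less than $J$. We claim that
$$C_1^{-d_J(x)-1}\le W_J(x):=\prod_{j=0}^{J-1}\frac{w(2^jx)}3\le\frac43\Big(\frac89\Big)^{d_J(x)}.\tag{17}$$

For the upper bound, note that $w(2^jx)\le2$ at a defect. Pair each index at which $w>3$, that is $y>\frac34$, with its successor, where $y$ is replaced by $4y(1-y)<\frac34$. The product of $w$ over the pair is at most $8$ if the successor is a defect, and equals $64y^2(1-y)\le9$ otherwise. Each unpaired factor is at most $3$, except that the last may be as large as $4$.

For the lower bound, if $j,\dots,j+n-1$ are not defects, then $2^jx$ is within $2^{-n}$ of $\frac13$ or $\frac23$ modulo one. Since $\log w$ is Lipschitz, each maximal run without defects contributes a bounded amount to $\log W_J$. So does each defect. This proves (17).

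From (16), (17) and the product formula
$$|\hat\phi(x)|^2=\Big(\frac{\sin\pi x}{\pi x}\Big)^{2L}\prod_{j\ge1}P_L\big(\sin^2(\pi x/2^j)\big),$$
we get $|\hat\phi|\ge c$ on $[0,\frac12]$, together with the known estimate
$$|\hat\phi(x)|^2\le C(3/4)^{Lj}\qquad(2^j\le|x|<2^{j+1},\ j\ge0).\tag{18}$$
Since $\log_2(4/3)>0.4$, for $L\ge3$ we have $\psi\in H^\sigma$ with $2\sigma+1=0.4L$. Proposition 1(b) now gives the upper bound in Theorem 2. For $L=2$ that bound is trivial.

**Two sets of frequencies.** Let $y_J$ be the $L$th difference of $\psi$ with step $1/(2N)$, where $N=2^J$. Put
$$x=\frac{\xi}{2N},\qquad H(z)=|2\sin\pi z|^{2L}u(z+\tfrac12),\qquad s_J^2=(3/4)^{LJ}.$$
Use (10), (16) and the identity $\sin(\pi x)\prod_{j<J}\cos(\pi2^jx)=N^{-1}\sin(\pi Nx)$ to obtain
$$(8L)^{-J}H(\xi/2)W_J(x)^L|\hat\phi(x)|^2\le\frac{|\hat y_J(\xi)|^2}{s_J^2}\le H(\xi/2)W_J(x)^L|\hat\phi(x)|^2.\tag{19}$$
Fix $a\in[a_0,2a_0]$ and let $y=(y_J)_{a,0}$. Then $\hat y(n)=a^{-1/2}\hat y_J(n/a)$, so we associate with $n$ the values $\xi=n/a$ and $x=n/(2Na)$. Let $1\le d\le J$ and $s\ge1$ be integers, to be chosen below.

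There are $\binom Jd$ integers $k\in[0,N)$ for which $d_J(k/(2N))=d$. Each interval $[k,k+1)$ contains a point $\xi=n/a$ within $\frac12$ of an odd integer, because $a\ge2$. At such a point $H(\xi/2)\ge1$. Choosing one $n$ for each $k$ gives a set $\Lambda$ with
$$|\Lambda|=\binom Jd,\qquad|\hat y(n)|^2\ge\varepsilon_J^2:=cs_J^2(8L)^{-J}C_1^{-Ld}\quad(n\in\Lambda).\tag{20}$$

Let $\Lambda'=\{n:|x|<2^s,\ d_J(x)\le s\}$. For $L\ge5$ we have $2(3/4)^L\le(8/9)^L$. By (18), the sum of $|\hat\phi(x)|^2$ over all $n$ is then at most $CN$, and the sum over $|x|\ge2^s$ is at most $CN(8/9)^{Ls}$. Hence, by (17) and (19),
$$\sum_{n\notin\Lambda'}|\hat y(n)|^2\le Cs_J^2N(8/9)^{Ls}.\tag{21}$$

We next find an admissible $K$ for $\Lambda'$. For $n\in\Lambda'$ write $k=\lfloor n/a\rfloor=2N\lfloor x\rfloor+k'$. The $J+1$ binary digits of $k'$ form at most $s+1$ alternating stretches. Three times the contribution of each stretch is zero or a difference of two powers of $2$. Also $\lfloor x\rfloor$ is a sum of at most $s$ signed powers of $2$. Thus $3k$ is a sum of at most $4s+2\le6s$ signed powers of $2$. By Lemma 5, polynomials with these frequencies $k$ satisfy $\|G\|_4\le C_2^{6s}\|G\|_2$.

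To pass from $k$ to $n$, split $\Lambda'$ into at most $2a_0+1$ classes on which $n\mapsto k$ is injective. Write $n=ak+\tau_n$ with $0\le\tau_n<a$, and expand $\mathbf e(\tau_nb)$ in its Taylor series on $0\le b\le1$. For periodic $G$ we have $\int_0^1|G(ab)|^4db\le2\|G\|_4^4$. On each class, therefore,
$$\Big\|\sum_n\alpha_n\mathbf e(nb)\Big\|_4\le\sum_{t\ge0}\frac{(2\pi a)^t}{t!}\,2C_2^{6s}\|\alpha\|_2.$$
So we may take $K=CC_2^{6s}$.

**Choice of parameters.** Fix an integer $C_3$ with $(9/8)^{C_3}\ge2C_1$, and put
$$\theta=\tfrac12C_2^{-24C_3},\qquad d=\lfloor\theta J\rfloor,\qquad s=C_3d.$$
The ratio of the bound (21) to $\varepsilon_J^2$ is at most $C(16L)^J2^{-Ld}$. This tends to zero as $J\to\infty$ provided that $L\ge L_0$, where $L_0$ is absolute. Since $\binom Jd\ge\theta^{-d}$, Lemmas 2 and 1(a) give, for large $J$,
$$ED_{\varepsilon_J}(f)\ge cA\,\theta^{-d}C_2^{-24C_3d}=cA2^d.$$
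By (20), $\varepsilon_J\ge c2^{-C_4LJ}$. Monotonicity now gives (7) with $p_1=\theta/(C_4L)$ for $L\ge L_0$. Theorem 1 covers the finitely many remaining values of $L$, after decreasing $c_0$. With Proposition 1(a), this proves Theorem 2. ∎

### 2.6. A generator attaining the general bound

We prove Theorem 3, using the following result of Bourgain (1989). For each $q>2$ there is $K(q)\ge1$ such that, for all large $N$, the set $\{N+1,\dots,2N\}$ has a subset $\Gamma$ with $|\Gamma|\ge N^{2/q}$ and $\|F\|_q\le K(q)\|F\|_2$ for every $F$ with spectrum in $\Gamma$.

Let $\Gamma_j$ be such a set for $q_j=2+1/j$ and $N=N_j$. By the bound of Salem & Zygmund (1954) for random trigonometric polynomials, signs can be chosen so that
$$T_j(t)=\sum_{k\in\Gamma_j}\pm\cos2\pi kt\quad\text{satisfies}\quad\|T_j\|_\infty\le C(N_j\log N_j)^{1/2}.$$
Take a real $\chi\in C^\infty$, supported in $[-\frac14,\frac54]$ and equal to one on $[0,1]$. Set
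$$\varepsilon_j=N_j^{-\sigma-1/2},\qquad\alpha_j=\varepsilon_j/\log N_j,\qquad B_j=\alpha_j\chi T_j.$$
Fix an integer $M>\sigma+1$. Choose the $N_j$ successively, so large that
$$\log N_j\ge4^j,\quad N_j^\sigma\ge N_{j-1}^M,\quad\sum_{1\le l<j}\|B_l^{(M)}\|_2\le N_j^{1/4},\quad K(q_j)^3(\log N_j)^{-1/j}\le1/j.\tag{22}$$
The norms of $B_j$ in $H^\sigma$ and $B^\sigma_{\infty,\infty}$ are at most $C(\log N_j)^{-1/2}$, and so are summable. Let $\tilde\psi=B_0+\sum_{j\ge1}B_j$, where $B_0$ is smooth, is supported in $[0,1]$, and cancels the prescribed moments. We take $\psi=\tilde\psi/\|\tilde\psi\|_2$. The next estimates show in particular that $\tilde\psi\neq0$.

Let $\Delta$ be the difference operator with step $1/(4N_j)$. Put $y_j=\Delta^M\tilde\psi$ and
$$z_j=\alpha_j\chi\,\Delta^MT_j=\chi(t)\sum_{k\in\pm\Gamma_j}c_k\mathbf e(kt).$$
Then $\alpha_j/2\le|c_k|\le2^M\alpha_j$, so that $\|z_j\|_2^2\ge\alpha_j^2|\Gamma_j|/2$. Moreover,
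$$\|y_j-z_j\|_2\le C\big(N_j^{1/4-M}+\alpha_jN_j^{-1/2}+N_j^{-M}\big)=o(\alpha_j).\tag{23}$$
The three terms come from the earlier blocks, from moving $\chi$ through $\Delta^M$, and from the later blocks.

Fix $a\ge a_0$, allow constants to depend on $a$, and write $q=q_j$. Extend $e_i$ periodically. Fourier inversion of $\chi$ gives, for $0\le b\le1$,
$$F_i(b):=\langle(z_j)_{a,b},e_i\rangle=a^{1/2}\int\hat\chi(r)\mathbf e(-rab)\sum_{k\in\pm\Gamma_j}c_k\gamma_{ik}(r)\mathbf e(-kab)\,dr,$$
where
$$\gamma_{ik}(r)=\int_{-1}^2e_i(t)\mathbf e((k+r)at)\,dt.$$
Bessel's inequality on an interval of length $\lceil3a\rceil/a$ gives $\sum_k|\gamma_{ik}(r)|^2\le12$, and (3) gives $\sum_i|\gamma_{ik}(r)|^2\le9$. Since $2<q\le3$, Jensen's inequality and the choice of $\Gamma_j$ yield
$$\sum_i\int_0^1|F_i|^q\le CK(q)^3\alpha_j^q\int|\hat\chi(r)|\sum_i\Big(\sum_{k\in\pm\Gamma_j}|\gamma_{ik}(r)|^2\Big)^{q/2}dr\le CK(q)^3\alpha_j^q|\Gamma_j|.$$
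Multiplying by $\varepsilon_j^{2-q}$ and using (22), we find
$$\int_0^1\sum_i|F_i|^2\,1\{|F_i|>\varepsilon_j\}\,db\le Cj^{-1}\alpha_j^2|\Gamma_j|.$$

On the other hand, $\sum_i|F_i(b)|^2\ge A\alpha_j^2|\Gamma_j|/2$ for every $b$. Outside a set of measure tending to zero, therefore,
$$D_{\varepsilon_j}((z_j)_{a,b})\ge\frac{A\,N_j^{2/q_j}}{4\log^2N_j}.$$
By (23) and subadditivity, the same bound holds for $y_j$ with a smaller constant. After multiplication by $\varepsilon_j^p$ it tends to infinity whenever $p(\sigma+\frac12)<1$. Lemma 1(b) gives (6), and Proposition 1 then gives the value of $p_{\rm opt}$. ∎

### 2.7. Estimation in white noise

We prove Corollary 1. Given $S$, any function of $\int e_i\,dY$ estimates $\theta_i$ with mean square error at least
$$\frac{\sigma_i^2\varepsilon^2}{\sigma_i^2+\varepsilon^2}\ge\tfrac12E\{\min(\theta_i^2,\varepsilon^2)\mid S\}.$$
A coordinatewise estimator thus has risk at least $\frac12\varepsilon^2ED_\varepsilon(f)$. The lower bound follows from Proposition 1(a) and Theorem 1.

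For the upper bound we use the model selection theorem of Birgé & Massart (2001). Given finitely many finite-dimensional subspaces $\mathcal M$, with weights satisfying $\sum_{\mathcal M}\exp(-x_{\mathcal M})\le1$, there is an estimator whose risk at every fixed $f$ is at most
$$C\inf_{\mathcal M}\{{\rm dist}(f,\mathcal M)^2+\varepsilon^2(\dim\mathcal M+x_{\mathcal M}+1)\}.$$
Let $X=\varepsilon^{-2/\delta}$. Hölder continuity provides an $\varepsilon$-net $\mathcal G$ in $L^2$ for $\{\psi_{a,b}:a_0\le a\le X\}$, with $\log|\mathcal G|\le C\log(1/\varepsilon)$. Use the spans of subsets of $\mathcal G$, giving a subset of size $n$ the weight $1+n\log|\mathcal G|$.

Consider the subset that approximates the components of $f$ with $a\le X$. Its expected size is at most $CX^{1-\zeta}\log X$, and the expected squared distance of $f$ from its span is at most $C(X^{1-\delta-\zeta}+\varepsilon^2)$. The estimator therefore has Bayes risk at most $C\varepsilon^{2-p_*}\log^2(1/\varepsilon)$. The posterior mean does at least as well. ∎

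## 3. Concluding remarks

The results can be restated as rates of approximation. For $\zeta<1$, truncating (1) to an expected number $n$ of components gives root mean square error of order $n^{-(1/p_*-1/2)}$. The exponent is unbounded as $p_*\to0$. In an orthonormal basis, a best $n$-term error $O(n^{-\gamma})$ forces the coefficients into $\ell^p$ for $1/p<\gamma+\frac12$. Under Theorem 1, therefore, $\gamma\le1/p_0-\frac12$ almost surely, whichever basis is chosen.

The regularity assumption of Abramovich, Sapatinas & Silverman (2000) restricts $\delta$ but not $\zeta$. For each wavelet and each $\delta>0$ that they allow, the gap in Corollary 1 is thus present when $\zeta$ is close enough to one. Adding their coarse-scale term does not affect the lower bounds derived from Lemma 1, whose proof is unchanged by an independent summand in $L^2$.

Some limitations should be noted. We have not found the exact value of $p_{\rm opt}$ for a given Daubechies wavelet when $p_*$ is small, and our constant $c_0$ is very small. The lower bound of order $1/L$ is proved in the mean only; the almost sure bound is that of Theorem 1. For redundant frames the results concern the coefficients $\langle f,e_i\rangle$, not the sparsest possible synthesis. Bases selected from the data are not covered by Corollary 1.

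## Appendix: Trigonometric products and sums

For a function $w$ on $\mathbb T$ define the transfer operator
$$\mathcal P_wv(x)=\tfrac12\sum_{2y=x}w(y)v(y).$$
Its use for wavelet filters, and its normalization by an eigenfunction, are classical (Keane, 1972; Conze & Raugi, 1990). The constant eigenfunction of $\mathcal P_u$ is unsuitable here, because the resulting products concentrate at the origin. We choose instead an eigenfunction with as many zeros as possible.

**Lemma 3.** *Let $u$ belong to a multiresolution wavelet other than the Haar wavelet. Then (9) holds for a nonzero trigonometric polynomial $h\ge0$, a number $\beta>0$, and a nonconstant real-analytic $g\ge0$ on $\mathbb T$ such that $g(x)+g(x+\frac12)=2$ and $\{g=2\}$ contains no cycle of $x\mapsto2x$.*

*Proof.* For a trigonometric polynomial $v$ we have $\deg\mathcal P_uv\le(\deg u+\deg v)/2$. If $v\ge0$ is nonzero, so is $\mathcal P_uv$. Apply Brouwer's theorem to $v\mapsto\mathcal P_uv/\int\mathcal P_uv$. It shows that every nonzero, closed, convex, invariant cone of nonnegative polynomials of bounded degree contains an eigenfunction with positive eigenvalue.

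Such eigenfunctions therefore exist, and all have degree at most $\deg u$. Choose one, $h$, with the largest number of zeros on $\mathbb T$, counted with multiplicity. Let $\beta$ be its eigenvalue, and define $g$ by (9). The eigenvalue equation says that $g(x)+g(x+\frac12)=2$. Thus $0\le g\le2$, and the singularities of $g$ are removable.

Suppose that $g=2$ on a cycle $O$, and put $s(x)=\prod_{z\in O}\sin^2\pi(x-z)$. Since doubling permutes $O$,
$$s(2x)=4^{|O|}s(x)s(x+\tfrac12).$$
The nonnegative function $g$ vanishes on $O+\frac12$, to order at least two, so $g(x)\le Cs(x+\frac12)$. Hence $u(x)h(x)s(x)\le Ch(2x)s(2x)$, and $\mathcal P_u(hs)\le Chs$.

Consider the nonnegative polynomials of degree at most $\max(\deg u,\deg hs)$ that are bounded by a multiple of $hs$. They form an invariant cone. It is closed, because the last condition only prescribes orders of vanishing. It therefore contains an eigenfunction with more zeros than $h$, a contradiction.

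Finally, suppose that $g$ is constant, so that $g=1$. Let $2n$ be the order of vanishing of $h$ at zero. The product $|\hat\phi(\xi)|^2=\prod_{j\ge1}u(\xi/2^j)$ telescopes by (9), giving
$$|\hat\phi(\xi)|^2=Ch(\xi)(\pi\xi)^{-2n}.$$
Square integrability forces $n\ge1$. Orthonormality gives
$$1=\sum_k|\hat\phi(\xi+k)|^2=C\frac{h(\xi)}{\sin^{2n}\pi\xi}\,R_n(\xi),\qquad R_n(\xi)=\sum_k\Big(\frac{\sin\pi\xi}{\pi(\xi+k)}\Big)^{2n}.$$
Both factors are real trigonometric polynomials, the second by Poisson summation for a B-spline. So both are constant. For $n\ge2$ this is impossible, since $R_n(\frac12)<R_1(\frac12)=1=R_n(0)$. Thus $n=1$ and $|\hat\phi(\xi)|^2=(\sin\pi\xi/\pi\xi)^2$, which gives $u(x)=\cos^2\pi x$. This is the excluded case. ∎

Part (b) of the next lemma says that few Fourier coefficients are large. Kaufman (1984) and Tsujii (2015) proved results of this type for self-similar measures. The contraction of twisted operators used below is in the spirit of Dolgopyat (1998).

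**Lemma 4.** *Let $g$ be as in Lemma 3, and let $H\ge0$ be continuous on $\mathbb T$ with integral one. Put $N=2^J$, $G_J(x)=\prod_{j=0}^{J-1}g(2^jx)$ and $\rho_J(x)=G_J(x)H(Nx)$.*

*(a) We have $\int\rho_J=1$, and $\int\rho_J^{1/2}\le CN^{-\kappa}$ for some $\kappa>0$.*

*(b) For each $\eta>0$ there are $q\ge1$ and $C$ such that the sum of $|\hat\rho_J(k)|^q$ over any $N$ consecutive integers is at most $CN^\eta$.*

*Proof.* (a) Since $\mathcal P_g1=1$, the numbers $2^{-n}G_n(y)$ are probabilities on the set $\{y:2^ny=x\}$. Also $\int\rho_J=\int H\,\mathcal P_g^J1=1$.

By the Cauchy–Schwarz inequality, $\mathcal P_{\sqrt g}^n1(x)\le1$, with equality only if $G_n=1$ on this set. Comparing $y$ with $y+\frac12$, we would then have $g=1$ at all its $2^n$ points. This is impossible for large $n$, because $g$ takes each value finitely often. By compactness, $\|\mathcal P_{\sqrt g}^n1\|_\infty<1$ for some $n$. Positivity of the operator now shows that $\int G_J^{1/2}=\int\mathcal P_{\sqrt g}^J1$ decays geometrically.

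(b) Let $Z$ be the number of zeros of $g$, which is also the size of $\{g=2\}$. Since that set contains no cycle, $\max G_{Z+1}<2^{Z+1}$. Hence $\max2^{-n}G_n\to0$.

Let $\nu_n(x)$ count the points $y$ with $2^ny=x$ and $G_n(y)>0$. It follows that $\nu_{n_0}\ge Z+1$ everywhere, for some $n_0$. Since $\nu_{n+1}\ge2\nu_n-Z$, we get $\nu_n\ge2^{n-n_0}$ for $n\ge n_0$. Thus, for $n>n_0$ and every $x$, two of the points counted differ by $j2^{-n}$ for some $1\le j\le2^{n_0}$.

For $d\in\{0,1\}$ let $T_dv=\mathcal P_g(\mathbf e(d\,\cdot)v)$. There is a constant $C_0$, depending only on $g$, such that
$$\|T_dv\|_\infty\le\|v\|_\infty,\qquad{\rm Lip}(T_dv)\le\tfrac12{\rm Lip}(v)+C_0\|v\|_\infty.$$
Use the norm $\|v\|_*=\max\{\|v\|_\infty,{\rm Lip}(v)/(8C_0)\}$. For $k=\sum_{l<n}d_l2^l$ put
$$T_{n,k}v=T_{d_{n-1}}\cdots T_{d_0}v=\mathcal P_g^n(\mathbf e(k\,\cdot)v).$$
If $\|v\|_*\le1$, then $\|T_{n,k}v\|_\infty\le1$ and ${\rm Lip}(T_{n,k}v)\le6C_0$. In particular $\|T_{n,k}\|_*\le1$.

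Suppose that $n>n_0$ and $\|T_{n,k}\|_*=1$. By the Arzelà–Ascoli theorem, $|T_{n,k}v(x)|=1$ for some $x$ and some $v$ with $\|v\|_*\le1$. Then $\mathbf e(ky)v(y)$ has the same value, of modulus one, at all points counted by $\nu_n(x)$. At the two nearby points found above, this gives
$$|\mathbf e(kj2^{-n})-1|\le8C_0j2^{-n}.$$
So $k$ is within $2C_0$ of a multiple of $2^n/j$, for some $j\le2^{n_0}$. The number of such $k\in[0,2^n)$ is bounded by a constant $B$ independent of $n$.

Choose $n>n_0$ with $B+1\le2^{\eta n}$. All the other operators $T_{n,k}$ have norm less than one, so for large $q$,
$$\sum_{k=0}^{2^n-1}\|T_{n,k}\|_*^q\le B+1.$$
Splitting $J$ binary digits into blocks of length $n$ gives $\sum_{k<N}\|T_{J,k}\|_*^q\le2^nN^\eta$. The proof is completed by the bound
$$|\hat\rho_J(-k)|=\Big|\int H\,\mathcal P_g^J\mathbf e(k\,\cdot)\Big|\le\|T_{J,\,k\bmod N}\|_*.\qquad∎$$

The last lemma is a version of the classical inequality for lacunary chaos (Bonami, 1970). We include a proof for completeness.

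**Lemma 5.** *Let $\mathcal A_s$ be the set of sums of at most $s$ terms $\pm2^j$, $j\ge0$. There is an absolute $C_2\ge1$ such that $\|F\|_4\le C_2^s\|F\|_2$ for every trigonometric polynomial with spectrum in $\mathcal A_s$.*

*Proof.* We use induction from $\mathcal A_0=\{0\}$. In a shortest representation of a positive $n\in\mathcal A_s$, the exponents are distinct. If the leading term is $2^l$, then $-2^{l-1}$ does not occur, so $2^{l-1}<n<2^{l+1}$. Consequently
$$\mathcal A_s\cap[2^j,2^{j+1})\subset(2^j+\mathcal A_{s-1})\cup(2^{j+1}+\mathcal A_{s-1}),$$
and similarly for negative integers. Each dyadic block $F_I$ of $F$ thus satisfies $\|F_I\|_4\le\sqrt2\,C_2^{s-1}\|F_I\|_2$. The Littlewood–Paley inequality gives $\|F\|_4^2\le C\sum_I\|F_I\|_4^2$ with $C$ absolute, and the induction closes if $C_2^2\ge2C$. ∎
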